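# ONE AGENT SUFFICES: A SHORT PROOF OF MONOTONIC IMPROVEMENT FOR FULL-PIPELINE PPO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Full-Pipeline PPO (FP3O) updates the agents of a cooperative team in two parallel steps. Its main theorem states that, under a sign assumption on the updates, neither step decreases a trust region lower bound on the return. The existing proof treats the steps separately and combines importance-sampled inequalities from all agents. In this paper, we prove the theorem with one chain of three inequalities that serves both steps. The core idea is to consider only the agent whose KL penalty grows the most, because its gain pays for the penalties of the whole team. We also derive the improvement of the return directly from the sign assumption, without a trust region bound.

## 1 INTRODUCTION

Trust region methods (Schulman et al., 2015) improve a policy by raising a lower bound on its return. This is harder to arrange when several agents update at once, since changes that help separately may be harmful together.

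FP3O (Anonymous, n.d., hereafter *the source*) addresses the problem in two steps. Every agent first responds to the old policies of the others, and then responds to the resulting middle policies. Theorem 3 of the source asserts that the lower bound is non-decreasing at both steps.

However, its proof is indirect. The lower bound is expanded in probability ratios, and each step contributes $n$ inequalities for the Kullback-Leibler (KL) divergences of the $n$ agents. Their sum is compared with a product of $n$ ratios. The first step does this through a lemma on products and means, and the second through a separate regrouping.

In this paper, we avoid that comparison by selecting one agent. The team's penalty grows by at most $n$ times the largest individual increase. The agent with that increase chose its update optimally, so its own gain covers this amount. By the sign assumption, the other agents' updates cannot reduce the gain. The resulting proof needs no auxiliary lemma and no cited theorem.

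## 2 RELATED WORK

The single-agent lower bound is due to Schulman et al. (2015). Kuba et al. (2022) decomposed it among agents and obtained monotonic improvement for sequential updates. Su & Lu (2022) treated simultaneous updates by weighting each agent's advantage by $1/n$ and adding a square-root KL penalty. Their weight plays the role of the factor $n$ in the penalty coefficient below. Feng et al. (2023) gave a later version of FP3O that splits the advantage among agents and constrains the second step. Their theorem concerns these different updates and compares only the old and final policies.

The closest work is Appendix B.6 of the source, which is the only earlier proof of the two-step theorem that we know. Two of our ingredients already occur there: comparing a maximizer with its starting policy, and comparing products according to the sign of the advantage. Our contribution is the reduction of both steps to one inequality for one extremal agent. Our argument for the return is classical policy improvement (Howard, 1960), written with the telescoping identity of Kakade & Langford (2002).

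## 3 PRELIMINARIES

**Problem formulation.** Agents $1,\dots,n$ share a bounded reward $r$ in a Markov decision process with discount $\gamma\in[0,1)$. Joint policies are products, $\boldsymbol\sigma(\boldsymbol a|s)=\prod_k\sigma^k(a^k|s)$. We write $(\tau,\boldsymbol\sigma^{-j})$ for $\boldsymbol\sigma$ with its $j$th factor replaced by $\tau$. The value function is $V_{\boldsymbol\sigma}$, and the return $\mathcal J(\boldsymbol\sigma)$ is its mean over the initial state.

Fix the old policy $\boldsymbol\pi$. Let $A=Q_{\boldsymbol\pi}-V_{\boldsymbol\pi}$ be its advantage function and $\rho(s)=\sum_t\gamma^t\Pr_{\boldsymbol\pi}(s_t=s)$ its unnormalized visitation frequencies. The symbol $\mathbb E_{s\sim\rho}$ means summation against $\rho$. Put

$$
D_k(\tau)=\max_s D_{\rm KL}\big(\pi^k(\cdot|s),\tau(\cdot|s)\big),\qquad
\mathcal C=\frac{4\gamma\max_{s,\boldsymbol a}|A(s,\boldsymbol a)|}{(1-\gamma)^2}.
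$$

For continuous spaces, read sums as integrals, policies as densities, and maxima over states and actions as suprema. A penalty with coefficient zero is omitted.

**Credit assignment.** The contributions of agent $i$ and of the remaining agents are

$$
A^i(s,a^i)=\mathbb E_{\boldsymbol a^{-i}\sim\boldsymbol\pi^{-i}}[A(s,\boldsymbol a)],\qquad
A^{-i}(s,\boldsymbol a)=A(s,\boldsymbol a)-A^i(s,a^i).
$$

In the source's notation these are $Q^i_{\boldsymbol\pi}-V_{\boldsymbol\pi}$ and $Q_{\boldsymbol\pi}-Q^i_{\boldsymbol\pi}$, where $Q^i_{\boldsymbol\pi}=\mathbb E_{\boldsymbol a^{-i}\sim\boldsymbol\pi^{-i}}[Q_{\boldsymbol\pi}]$.

**Full-pipeline optimization.** Let $i_1,\dots,i_n$ and $j_1,\dots,j_n$ be two orderings of the agents with $j_p\ne i_p$. The lower bound of pipeline $p$ is

$$
\begin{aligned}
\mathcal L_p(\boldsymbol\sigma)=\mathcal J(\boldsymbol\pi)
&+\Big(\mathbb E_{s\sim\rho,\,\boldsymbol a\sim\boldsymbol\sigma}[A^{i_p}]-\mathcal C D_{i_p}(\sigma^{i_p})\Big)\\
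&+\Big(\mathbb E_{s\sim\rho,\,\boldsymbol a\sim\boldsymbol\sigma}[A^{-i_p}]-\mathcal C\sum_{k\ne i_p}D_k(\sigma^k)\Big).
\end{aligned}
$$

The two brackets are the source's surrogate objectives $M^{i_p}_{\boldsymbol\pi}$ and $M^{-i_p}_{\boldsymbol\pi}$. The name comes from the inequality $\mathcal J\ge\mathcal L_p$, which we will not use.

Given a penalty coefficient $\beta$, the *independence step* and the *dependence step* choose, for every $p$,

$$
\hat\pi^{i_p}\in\arg\max_\tau\Big[\mathbb E_{s\sim\rho,\,a^{i_p}\sim\tau}[A^{i_p}]-\beta D_{i_p}(\tau)\Big],\tag{1}
$$

$$
\tilde\pi^{j_p}\in\arg\max_\tau\Big[\mathbb E_{s\sim\rho,\,\boldsymbol a\sim(\tau,\hat{\boldsymbol\pi}^{-j_p})}[A^{-i_p}]-\beta D_{j_p}(\tau)\Big].\tag{2}
$$

These are Equations (11) and (12) of the source. As in its analysis, policies are not parameterized.

## 4 THE MONOTONIC IMPROVEMENT OF FP3O

Subsection 4.1 records the source's assumption. Subsection 4.2 gives the main theorem, and Subsection 4.3 turns to the return.

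### 4.1 THE OPTIMIZATION DIRECTION

The source assumes that each step raises action probabilities where the advantage is positive and lowers them where it is negative. Written as an inequality, this is the following.

**Assumption 1.** *For $(\boldsymbol\mu,\boldsymbol\nu)=(\boldsymbol\pi,\hat{\boldsymbol\pi})$ and for $(\boldsymbol\mu,\boldsymbol\nu)=(\hat{\boldsymbol\pi},\tilde{\boldsymbol\pi})$,*

$$
A(s,\boldsymbol a)\,\big(\nu^k(a^k|s)-\mu^k(a^k|s)\big)\ge0\qquad\text{for all }k,s,\boldsymbol a.
$$

This is the form used in Equation (26) of the source and in the final inequality of its dependence-step computation.

### 4.2 IMPROVEMENT OF THE LOWER BOUND

**Theorem 1.** *(Theorem 3 of the source) Let $\hat{\boldsymbol\pi}$ and $\tilde{\boldsymbol\pi}$ be given by (1) and (2) with $\beta\ge n\mathcal C$. Under Assumption 1, every pipeline $p$ satisfies*

$$
\mathcal L_p(\tilde{\boldsymbol\pi})\ge\mathcal L_p(\hat{\boldsymbol\pi})\ge\mathcal L_p(\boldsymbol\pi).
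$$

The proof is in Appendix A.1. At each step it uses the optimization of only one agent, and only the fact that this agent does at least as well as it would by keeping its current policy.

The source leaves $\beta$ unspecified in its statement and sets $\beta=n\mathcal C$ during the proof. Theorem 1 covers that value and every larger one. After its proof, the source argues informally that a coefficient such as $\beta=\mathcal C$ would also suffice. Appendix B shows that this extension is false.

### 4.3 IMPROVEMENT OF THE RETURN

The source passes from Theorem 1 to $\mathcal J(\tilde{\boldsymbol\pi})\ge\mathcal J(\boldsymbol\pi)$ through the trust region bound. Neither result is needed for this conclusion.

**Theorem 2.** *Any policies satisfying Assumption 1 have $V_{\tilde{\boldsymbol\pi}}(s)\ge V_{\boldsymbol\pi}(s)$ at every state. In particular, $\mathcal J(\tilde{\boldsymbol\pi})\ge\mathcal J(\boldsymbol\pi)$.*

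The proof is in Appendix A.2. There is no condition on $\beta$, so the return is non-decreasing even when the lower bound falls. This also shows how strong Assumption 1 is: it guarantees improvement however the policies were computed.

## 5 COMPARISON

Table 1 lists what the two proofs use. Its equation and lemma numbers refer to the source.

Table 1: Ingredients of the two proofs.

| Ingredient | Source | This paper |
|---|---|---|
| Arguments for the two steps | Two separate computations | One |
| Optimality inequalities per step | $n$, summed | One |
| Importance sampling | Equations (6), (7), (19) | Not used |
| Value of the bound at $\boldsymbol\pi$ | Property 1, Equation (13) | Not used |
| Product compared with a mean over agents | Lemma 3, regrouping after Equation (30) | Not used |
| Sign comparison of products | Used | Used |
| Passage to the return | Trust region bound, Lemma 2, Theorems 2 and 3 | One telescoping sum |

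## 6 CONCLUSION

Both steps of FP3O are simultaneous penalized best responses for the same function. Under the source's assumption, the team gains at least as much as any one agent would gain alone. The agent with the largest penalty increase gains enough to cover everyone, which proves the theorem. Like the original, the result concerns the KL-penalty updates and takes Assumption 1 as a hypothesis.

## REFERENCES

Anonymous. Holding monotonic improvement and generality for multi-agent proximal policy optimization. Manuscript under double-blind review, n.d.

Lang Feng, Dong Xing, Junru Zhang, and Gang Pan. FP3O: Enabling proximal policy optimization in multi-agent cooperation with parameter-sharing versatility. *arXiv preprint arXiv:2310.05053*, 2023.

Ronald A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

Sham Kakade and John Langford. Approximately optimal approximate reinforcement learning. In *International Conference on Machine Learning*, 2002.

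Jakub Grudzien Kuba, Ruiqing Chen, Muning Wen, Ying Wen, Fanglei Sun, Jun Wang, and Yaodong Yang. Trust region policy optimisation in multi-agent reinforcement learning. In *International Conference on Learning Representations*, 2022.

John Schulman, Sergey Levine, Pieter Abbeel, Michael Jordan, and Philipp Moritz. Trust region policy optimization. In *International Conference on Machine Learning*, 2015.

Kefan Su and Zongqing Lu. Decentralized policy optimization. *arXiv preprint arXiv:2211.03032*, 2022.

## A PROOFS

### A.1 PROOF OF THEOREM 1

*Proof.* Let $(\boldsymbol\mu,\boldsymbol\nu)$ be either $(\boldsymbol\pi,\hat{\boldsymbol\pi})$ or $(\hat{\boldsymbol\pi},\tilde{\boldsymbol\pi})$, and put

$$
G(\boldsymbol\sigma)=\sum_{s,\boldsymbol a}\rho(s)A(s,\boldsymbol a)\prod_k\sigma^k(a^k|s).
$$

Since $A^i+A^{-i}=A$, we have $\mathcal L_p(\boldsymbol\sigma)=\mathcal J(\boldsymbol\pi)+G(\boldsymbol\sigma)-\mathcal C\sum_kD_k(\sigma^k)$.

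In both steps, each $\nu^j$ maximizes $G(\tau,\boldsymbol\mu^{-j})-\beta D_j(\tau)$. For (1), this is the definition of $A^j$. For (2), replacing $A^{-i_p}$ by $A$ adds the expectation of $A^{i_p}(s,a^{i_p})$, which does not depend on $\tau$ because $i_p\ne j_p$.

Change the factors $\mu^k$ to $\nu^k$ one at a time, beginning with any agent $j$. By Assumption 1, no summand of $G$ ever decreases, since the other factors are nonnegative. Hence

$$
G(\boldsymbol\mu)\le G(\nu^j,\boldsymbol\mu^{-j})\le G(\boldsymbol\nu).\tag{3}
$$

If $\mathcal C=0$, we are done. Otherwise $\beta>0$, so all maximizers have finite penalty. Let $\delta_k=D_k(\nu^k)-D_k(\mu^k)$, and choose $j$ with $\delta_j$ largest. Then

$$
\mathcal C\sum_k\delta_k\;\le\;n\mathcal C\,\delta_j\;\le\;\frac{n\mathcal C}{\beta}\Big(G(\nu^j,\boldsymbol\mu^{-j})-G(\boldsymbol\mu)\Big)\;\le\;G(\boldsymbol\nu)-G(\boldsymbol\mu).
$$

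The first inequality is the choice of $j$. The second compares the maximizer $\nu^j$ with the candidate $\mu^j$. The third follows from (3) and $n\mathcal C\le\beta$. The two ends of the chain give $\mathcal L_p(\boldsymbol\nu)\ge\mathcal L_p(\boldsymbol\mu)$. $\square$

### A.2 PROOF OF THEOREM 2

*Proof.* Changing one factor at a time as above gives, at every state $s$,

$$
\mathbb E_{\boldsymbol a\sim\tilde{\boldsymbol\pi}}[A(s,\boldsymbol a)]\ge\mathbb E_{\boldsymbol a\sim\hat{\boldsymbol\pi}}[A(s,\boldsymbol a)]\ge\mathbb E_{\boldsymbol a\sim\boldsymbol\pi}[A(s,\boldsymbol a)]=0.
$$

Telescoping along a trajectory of $\tilde{\boldsymbol\pi}$ started at $s$, we obtain

$$
\begin{aligned}
V_{\tilde{\boldsymbol\pi}}(s)-V_{\boldsymbol\pi}(s)
&=\mathbb E\sum_{t\ge0}\gamma^t\big(r(s_t,\boldsymbol a_t)+\gamma V_{\boldsymbol\pi}(s_{t+1})-V_{\boldsymbol\pi}(s_t)\big)\\
&=\mathbb E\sum_{t\ge0}\gamma^tA(s_t,\boldsymbol a_t)\ \ge\ 0.\qquad\square
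\end{aligned}
$$

## B THE LIMITATION OF WEAKER HYPOTHESES

This appendix is not used in the proofs. The source states its hypotheses informally, so we check that two stronger readings of its theorem are false.

**A one-state game.** Let $0<q<1/2$ and $w=1-q$. Each agent has actions $\{0,1\}$ and initially plays $1$ with probability $w$. The reward is $w^{-n}$ if all play $1$, is $-q^{-n}$ if all play $0$, and is zero otherwise. Then $\mathcal J(\boldsymbol\pi)=0$ and $A=r$.

Take $\beta=\kappa\mathcal C$ with $\kappa>0$, and put $b=(1-\gamma)\beta$. If all agents play $1$ with probability $x$, then

$$
(1-\gamma)\mathcal L_p=\Big(\frac xw\Big)^n-\Big(\frac{1-x}q\Big)^n-\frac{nb}{\kappa}\,d(x),\qquad
d(x)=w\log\frac wx+q\log\frac q{1-x}.\tag{4}
$$

The derivative $d'(z)=(z-w)/(z(1-z))$ increases strictly from $-\infty$ to $\infty$ on $(0,1)$. An agent's penalized best response to the others playing $x$ is therefore the unique $z$ with

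$$
b\,d'(z)=g(x),\qquad g(x)=\frac{x^{n-1}}{w^n}+\frac{(1-x)^{n-1}}{q^n}.\tag{5}
$$

Set $\hat x=1-q/2$ and $u=\hat x/w=1+q/(2w)<3/2$. As $\gamma$ ranges over $(0,1)$, the quantity $b=4\kappa\gamma q^{-n}/(1-\gamma)$ takes every positive value. Choose $\gamma$ so that $b=u/q$. Then $b\,d'(\hat x)=1/(wq)=g(w)$, so the independence step produces $\hat x$. Let $\tilde x$ be the result of the dependence step. Assumption 1 holds exactly when $\tilde x\ge\hat x$.

**No constant multiple of $\mathcal C$ can replace $n\mathcal C$.** Fix $\kappa$, and let $n$ be the least integer with $u^{n-1}\ge1/q$. Then $g(\hat x)\ge u^{n-1}/w\ge g(w)$, so $\tilde x\ge\hat x$ and Assumption 1 holds. Minimality of $n$ and the bound $\log u\le q/(2w)\le q$ give

$$
u^n<\frac{u^2}{q},\qquad n\ge\frac{\log(1/q)}q,\qquad d(\hat x)=q\log2-w\log u>\frac q6.
$$

Substituting in (4),

$$
(1-\gamma)\mathcal L_p(\hat{\boldsymbol\pi})<\frac uq\Big(u-\frac{\log(1/q)}{6\kappa}\Big).
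$$

This is negative for $q\le e^{-9\kappa}$, whereas $\mathcal L_p(\boldsymbol\pi)=0$. In particular, the conclusion of Theorem 1 can fail for $\beta=\mathcal C$. The example uses many agents and a small discount, and we do not claim that the factor $n$ is optimal.

**The second step must be measured from $\hat{\boldsymbol\pi}$.** Suppose Assumption 1 used the pair $(\boldsymbol\pi,\tilde{\boldsymbol\pi})$ in place of $(\hat{\boldsymbol\pi},\tilde{\boldsymbol\pi})$. Take $n=\kappa=2$, so that $\beta=n\mathcal C$. Since $g>0$, we have $\tilde x>w$, and this weaker assumption holds.

Write $y=(1-x)/q$. Then $\hat y=1/2$, and (5) for the dependence step reads

$$
\frac{u(1-\tilde y)}{\tilde x\,\tilde y}=\frac{qu}{w}+\frac12.
$$

As $q\to0$, both $u$ and $\tilde x$ tend to $1$, so $\tilde y\to2/3$. The right side of (4) tends to $2-y-y^2+\log y$, locally uniformly in $y>0$. Hence

$$
(1-\gamma)\big(\mathcal L_p(\tilde{\boldsymbol\pi})-\mathcal L_p(\hat{\boldsymbol\pi})\big)\longrightarrow\log\frac43-\frac{13}{36}<0.
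$$

Under the weaker assumption, the dependence step therefore decreases the lower bound for small $q$.
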